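# M-processes and the minimax rate, up to logarithms, for the centre of an unknown compactly supported symmetric density

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate $\theta_0$ from $n$ observations with density $f(x-\theta_0)$, where $f$ is unknown, even and supported in $[-1,1]$. The squared Hellinger distance between $f$ and its shift by $s$ is assumed to lie within a factor $A$ of a function $\Omega(s)$, with $\Omega(s)/s^{2}$ nonincreasing and $\Omega(s)/s^{\varepsilon}$ nondecreasing for some $\varepsilon>0$. No shape constraint is imposed. For every such $\Omega$ and all large $A$, we determine the minimax rate up to a power of $\log n$. A single estimator, an approximate common root of a class of estimating equations, attains all these rates.

For $\Omega(s)=s^\alpha$ the rate with $f$ known is $n^{-1/\alpha}$. With $f$ unknown, the exponent $1/\alpha$ becomes $3/(2\alpha+2)$ if $1/4\le\alpha\le2$, and $(7-4\alpha)/(4+5\alpha-4\alpha^2)$ if $0<\alpha\le1/4$.

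## Résumé

Nous déterminons, à une puissance de $\log n$ près, la vitesse minimax d'estimation du centre d'une densité symétrique inconnue à support compact, dont le module de Hellinger est comparable à une fonction donnée d'ordre strictement positif. Un même estimateur convient pour tous ces modules.

## Version française abrégée

On observe un échantillon de densité $f(x-\theta_0)$, où $f$ est inconnue, paire et nulle hors de $[-1,1]$. Toute fonction critère impaire fournit une équation d'estimation sans biais. Nous construisons une classe de telles fonctions avec deux tiers des données, puis nous cherchons une racine commune approchée avec le dernier tiers.

Sous les hypothèses (A1)–(A3), l'erreur est au plus $r_n$, à une puissance de $\log n$ près, où $r_n$ résout l'équation (3). Lorsque la constante $A$ est assez grande, aucun estimateur ne fait mieux uniformément sur la classe, au même facteur près.

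## 1. Introduction

Let $X_1,\dots,X_n$ be independent with common density $f(x-\theta_0)$, where $f$ is even and unknown. Every bounded odd criterion function gives an unbiased estimating equation for $\theta_0$. Chebana [3] proposed to keep a whole class of these equations, which share the root $\theta_0$, and to build estimators from the resulting *M-process*. Under his hypotheses the rate is $n^{-1/2}$. Here we ask how accurately the common root can be located when the class is unrestricted and the Fisher information may be infinite.

For nonnegative functions $p,q$ write $H(p,q)=\|\sqrt p-\sqrt q\|_2$, and put $H_f(s)=H(f,f(\cdot-s))$. When $f$ is known, the theory of Le Cam [12] and of Ibragimov and Has'minskii [9] ties the rate to the equation

$$nH_f^2(\delta)=1. \tag{1}$$

In particular, the rate is $n^{-1/\alpha}$ if $H_f^2(s)\asymp s^\alpha$. When the Fisher information is finite, ignorance of $f$ costs nothing to first order (Stein [13], Stone [14]). Its second order cost in a white noise model was found by Dalalyan et al. [5].

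Several authors have gone beyond the regular case. Gupta et al. [8] attain a smoothed Fisher information, and Kao et al. [11] exploit the endpoints of the support. Compton and Valiant [4] attain the solution of (1), up to logarithms, for mixtures of a bounded number of symmetric log-concave densities with a common centre. They also prove that this is impossible over all symmetric unimodal densities. Wang and Gao [15] remove the logarithms for symmetric log-concave densities and, more generally, for symmetric unimodal densities with monotone hazard rate. These works do not determine what replaces (1) in the absence of a shape constraint.

Our goal is to find that equation. We do so for compactly supported densities such that $H_f^2(s)/s^\varepsilon$ is almost increasing for some $\varepsilon>0$. Its solution is the minimax rate, up to a power of $\log n$, among densities whose Hellinger modulus has a prescribed order.

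The proofs borrow several ideas. Inverting many tests of symmetry is the approach of [4]. Learning the criterion on a subsample is classical [2], and so is self-normalization under symmetry [7]. The lower bound uses random signs as in nonparametric testing [10]. It also uses two devices from the testing of discrete distributions: hiding light cells among heavier ones [1], and Poisson sampling from unnormalized measures [6].

## 2. Results

Fix $\varepsilon\in(0,1]$ and $A\ge1$.

**Hypotheses.**

- **(A1)** The density $f$ is even and vanishes outside $[-1,1]$.
- **(A2)** The function $\Omega:(0,1]\to(0,1]$ satisfies $\Omega(1)=1$. Moreover $\Omega(s)/s^\varepsilon$ is nondecreasing and $\Omega(s)/s^2$ is nonincreasing.
- **(A3)** $A^{-1}\Omega(s)\le H_f^2(s)\le A\,\Omega(s)$ for $0<s\le1$.

Denote by $\mathcal P(\Omega,A)$ the class of densities satisfying (A1) and (A3). None of our constants depends on $\Omega$, so $\Omega$ may vary with $n$.

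### 2.1. The rate

Put $N(h)=n\Omega(h)$. For $0<\delta\le1$ define

$$\mu(\delta)=\max_{0<u\le1}\min\Big\{\frac{N(u)}u,\ \frac u{\delta^2},\ \frac1{u^2}\Big\},\qquad
\Gamma(\delta)=\max_{\delta\le h\le1}\ \frac{\delta^2}{h^2}\min\Big\{N(h),\ \frac{hN(h)^4}{\mu(\delta)}\Big\}. \tag{2}$$

**Lemma 2.1.** *Under* (A2), *$K^\varepsilon\Gamma(\delta)\le\Gamma(K\delta)\le K^4\Gamma(\delta)$ for $1\le K\le1/\delta$. The equation*

$$\Gamma(r_n)=1 \tag{3}$$

*has a unique solution, and $n^{-7/4}\le r_n\le n^{-1/2}$.*

If the second entry of the minimum in $\Gamma$ is deleted, (3) reduces to $n\Omega(r_n)=1$, which is the analogue of (1).

### 2.2. An approximate common root

Put $L=(\log n)^2$ and take three disjoint blocks of $m=\lfloor n/3\rfloor$ observations. Let $\mathcal H$ be the set of powers of $2$ in $[n^{-2},1]$. Fix a step $v\in n^{-6}\mathbb Z$ with $0<|v|\le1$, and an origin $z\in\{0\}\cup\{h/2:h\in\mathcal H\}$.

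A *cell* is an interval $I=z+[kh,(k+1)h)$ with $h\in\mathcal H$ and $k\in\mathbb Z$. Its left and right halves are $I^-$ and $I^+$. For any interval $I$ set

$$\chi_I(x)=\frac{2\,\mathrm{dist}(x,\mathbb R\setminus I)}{|I|},\qquad
\kappa_I(x)=\int_0^1\mathbf 1_I(x+vy)\,dy,\qquad
\hat\nu^{(j)}_I=\sum_{i\in\text{block }j}\kappa_I(X_i).$$

A cell is *heavy* if $\hat\nu_I^{(1)}>L$ and *light* otherwise. The *type* of a light cell is the length of the largest light cell containing it. A *group* $\mathcal G$ consists either of all heavy cells of one length, or of all light cells of one length and one type. To each group we attach the function

$$\psi=\sum_{I\in\mathcal G}c_I\chi_I,\qquad
c_I=\omega_I\big(\hat\nu^{(2)}_{I^-}-\hat\nu^{(2)}_{I^+}\big),\qquad
\omega_I=\frac1{\max(L,\hat\nu_I^{(1)})}. \tag{4}$$

Let $\mathcal F_n$ consist of these functions, for all $v,z,\mathcal G$, together with the identity function. Each $\psi\in\mathcal F_n$ defines a criterion $\psi(x,t):=\psi(2t-x)-\psi(x)$, which is antisymmetric about $t$. With sums over the third block, put

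$$R_\psi(t)=\Big|\sum_i\psi(X_i,t)\Big|-\Big(L\sum_i\psi(X_i,t)^2\Big)^{1/2},\qquad
\mathcal C_n=\Big\{t\in\mathbb R:\ \max_{\psi\in\mathcal F_n}R_\psi(t)\le0\Big\}.$$

Thus $\mathcal C_n$ is the set of approximate common roots. Our estimator is $\hat\theta_n=\frac12(\inf\mathcal C_n+\sup\mathcal C_n)$, with $\hat\theta_n=0$ if $\mathcal C_n$ is empty or unbounded. It does not use $\Omega$, $A$ or $\varepsilon$.

**Theorem 2.2.** (i) *For $n$ larger than a numerical constant, and for every law symmetric about $\theta_0$, we have $P(\theta_0\in\mathcal C_n)\ge1-1/n$.*

(ii) *There are $C$ and $n_0$, depending only on $(\varepsilon,A)$, such that under* (A1)–(A3) *and for $n\ge n_0$, with probability at least $1-2/n$,*

$$|\hat\theta_n-\theta_0|\le\sup_{t\in\mathcal C_n}|t-\theta_0|\le r_n(\log n)^C .$$

### 2.3. Optimality

**Theorem 2.3.** *There are $A_0$, $C$ and $n_0$, depending only on $\varepsilon$, with the following property. For every $\Omega$ satisfying* (A2), *every $A\ge A_0$, every $n\ge n_0$ and every estimator $T_n$,*

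$$\sup_{\theta_0\in\mathbb R,\ f\in\mathcal P(\Omega,A)}P\big(|T_n-\theta_0|\ge r_n(\log n)^{-C}\big)\ge\frac25 .$$

The next result compares $r_n$ with the rate for known $f$.

**Corollary 2.4.** *Assume* (A2). *Let $\delta_n$ solve $n\Omega(\delta_n)=1$, and put*

$$\rho_n=\frac{\Omega(\delta_n^{2/3})/\delta_n^{4/3}}{\Omega(\delta_n)/\delta_n^{2}}\in(0,1].$$

*Then $\rho_n^{-1/4}\le r_n/\delta_n\le\rho_n^{-4/\varepsilon}$.*

So, for $A\ge A_0$ and up to powers of $\log n$, the rate for known $f$ is attainable uniformly on $\mathcal P(\Omega,A)$ exactly when $\Omega$ is quadratic between $\delta_n$ and $\delta_n^{2/3}$.

### 2.4. Comments on the hypotheses

Given (A1), a function $\Omega$ and a constant $A$ satisfying (A2) and (A3) exist as soon as $H_f^2(s)/s^\varepsilon$ is almost increasing. This means that $H_f^2(s)/s^\varepsilon\le A'H_f^2(y)/y^\varepsilon$ for $s\le y\le1$. Indeed, subadditivity of $H_f$ then gives $H_f^2(y)/y^2\le4A'H_f^2(s)/s^2$. One can therefore take $\Omega(s)$ proportional to

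$$\sup_{0<y\le1}H_f^2(y)\min\{(s/y)^\varepsilon,(s/y)^2\}.$$

Formula (2) has the following informal meaning. Known features of width $h$ carry information $(\delta/h)^2N(h)$ about a shift $\delta$. If they are too faint to be learned, they show only through pairs of observations that are almost mirror images. The excess of such pairs can be as small as $hN(h)^2$.

Now add $\mu u$ bumps of width $u$, each holding about one observation. They add variance $h\mu$ to the number of pairs, which leaves a squared signal to noise ratio $hN(h)^4/\mu$. The three entries of $\mu(\delta)$ say that the bumps must respect (A3), must not themselves reveal the shift, and must fit in the support.

The last constraint is where compact support enters the rate, and we do not treat unbounded supports. We have not optimized the powers of $\log n$.

### 2.5. Example

Let $\Omega(s)=s^\alpha$ with $0<\alpha\le2$. A density satisfying (A1) with finite Fisher information has $\alpha=2$. For $\alpha<2$, the density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$ is a classical example [9].

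**Corollary 2.5.** *For $\Omega(s)=s^\alpha$ we have $r_n=n^{-a(\alpha)}$, where*

$$a(\alpha)=\begin{cases}\dfrac3{2\alpha+2},&\dfrac14\le\alpha\le2,\\[3mm] \dfrac{7-4\alpha}{4+5\alpha-4\alpha^2},&0<\alpha\le\dfrac14 .\end{cases}$$

| $\alpha$ | $2$ | $1$ | $1/2$ | $1/4$ | $\to0$ |
|---|---|---|---|---|---|
| exponent, $f$ known | $1/2$ | $1$ | $2$ | $4$ | $\to\infty$ |
| exponent, $f$ unknown | $1/2$ | $3/4$ | $1$ | $6/5$ | $\to7/4$ |

For every $\alpha<2$ and large $A$, the minimax rate is polynomially faster than $n^{-1/2}$ and polynomially slower than the rate for known $f$. These are worst case statements over the class. Particular members, such as the uniform density, can be located faster.

## 3. Proofs

### 3.1. Proofs of Lemma 2.1 and of the corollaries

For a given $\delta$ write $h_*=\delta^{2/3}$. The minimum of $u/\delta^2$ and $u^{-2}$ is the first for $u\le h_*$ and the second for $u\ge h_*$. Hence

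$$\mu(\delta)\le h_*^{-2},\qquad\text{and}\qquad \mu(\delta)\ge y/\delta^2\ \text{ whenever } y\le h_* \text{ and } N(y)\ge y^2/\delta^2 . \tag{5}$$

By (A2), $N$ is continuous and $\Gamma(\delta)\le N(\delta)$.

*Proof of Lemma 2.1.* We have $K^{-2}\mu(\delta)\le\mu(K\delta)\le\mu(\delta)$, which gives the upper inequality. Let $h$ attain $\Gamma(\delta)$. If $h\ge K\delta$, then $\Gamma(K\delta)\ge K^2\Gamma(\delta)$. Otherwise, replacing $h$ by $K\delta$ gives

$$\Gamma(K\delta)\ge(K\delta/h)^\varepsilon(h/\delta)^2\Gamma(\delta)\ge K^\varepsilon\Gamma(\delta).$$

So $\Gamma$ is continuous, strictly increasing, and tends to $0$ at $0$. For $\delta=n^{-1/2}$ we have $N(h_*)\ge nh_*^2=1/h_*$, and the choice $h=h_*$ gives $\Gamma(\delta)\ge1$. Thus $r_n$ exists, is unique, and is at most $n^{-1/2}$.

Now let $\delta=r_n$ and let $h$ attain $\Gamma(\delta)$. Then $y:=\delta N(h)^{1/2}\ge h$ and $\delta^2N(h)^4\ge h\mu(\delta)$. If $y>h_*$, then $n\ge N(h)>\delta^{-2/3}$, so $\delta>n^{-3/2}$. Otherwise (5) gives $\mu(\delta)\ge N(h)^{1/2}/\delta$, whence $\delta^3n^{7/2}\ge h\ge\delta$. ∎

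*Proof of Corollary 2.4.* Let $\delta=\delta_n$, so that $N(h_*)=\rho_n/h_*$. Taking $h=h_*$ gives $\Gamma(\delta)\ge\rho_n^4$.

For $h\ge h_*$ we have $(\delta/h)^2N(h)\le\rho_n$. For $\delta\le h\le h_*$ we have $N(h)\le h^2/\delta^2$, so $\mu(\delta)\ge N(h)/h$. The corresponding term of $\Gamma(\delta)$ is then at most $\delta^2N(h)^3\le\rho_n^3$. Hence $\rho_n^4\le\Gamma(\delta_n)\le\rho_n$, and Lemma 2.1 concludes. ∎

*Proof of Corollary 2.5.* Put $a=a(\alpha)$ and $\delta=n^{-a}$. We check that $\Gamma(\delta)=1$.

If $\alpha\ge1/4$, then $N(h_*)=1/h_*$ and $\mu(\delta)=h_*^{-2}$. Therefore

$$\Gamma(\delta)=\max_h\min\{(h/h_*)^{\alpha-2},(h/h_*)^{4\alpha-1}\}=1.$$

If $\alpha<1/4$, then $a>3/(2\alpha+2)$, because

$$(7-4\alpha)(2\alpha+2)-3(4+5\alpha-4\alpha^2)=(1-4\alpha)(2-\alpha).$$

So the solution $w=(n\delta^2)^{1/(2-\alpha)}$ of $N(w)=w^2/\delta^2$ is smaller than $h_*$. As $N(u)/u$ decreases, $\mu(\delta)=w/\delta^2$. The quantity $\delta^2N(h)^4/(h\mu(\delta))=n^4\delta^4h^{4\alpha-1}/w$ decreases in $h$, and it equals $1$ at $h=\delta$ by the choice of $a$. Finally $N(\delta)\ge1$, since $a\alpha<1$. ∎

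### 3.2. Proof of Theorem 2.2

For large $n$, $\mathcal F_n$ has at most $n^7$ elements. Condition on the first two blocks and on the $|X_i-\theta_0|$. The terms $\psi(X_i,\theta_0)$ then have fixed moduli and independent symmetric signs. Hoeffding's inequality gives $P(R_\psi(\theta_0)>0)\le2e^{-L/2}$, and (i) follows.

For (ii), $c$ and $C$ denote positive constants depending only on $(\varepsilon,A)$. We write $x\lesssim y$ for $x\le CL^Cy$. An event is *likely* if it fails with probability at most $n^Ce^{-cL}$. An intersection of polynomially many likely events is likely.

Fix $v$ in the grid, with $\delta:=|v|\in[n^{-2},\delta_0]$ for a small constant $\delta_0=\delta_0(\varepsilon,A)$. Put $t=\theta_0+v/2$. We shall prove that, on a likely event,

$$\max_{\psi\in\mathcal F_n}R_\psi(t)\le1\quad\Longrightarrow\quad\Gamma(\delta)\lesssim1. \tag{6}$$

Since $\Gamma\le N$, we may assume $N(\delta)\ge1$. Then (5) gives $\mu:=\mu(\delta)\ge1/\delta$.

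Let $g$ be the density of $X_1+vU$, where $U$ is uniform on $[0,1]$ and independent of $X_1$. Put

$$\nu_I=m\int_Ig=E\hat\nu_I^{(j)},\qquad d_I=\nu_{I^-}-\nu_{I^+},\qquad E_h=\sum_{|I|=h}\frac{d_I^2}{\nu_I}.$$

Cells with $\nu_I=0$ play no role and are discarded. For each origin, at most $5/h$ cells of length $h$ remain.

**Step 1: comparison of $E_h$ with $N(h)$.** Let $g_h$ be the histogram of $g$ on a grid of mesh $h$. Joint convexity of $H^2$ gives $H_g\le H_f$ and $H^2(g,f(\cdot-\theta_0))\le A\Omega(\delta)$. It also gives

$$H^2(g,g_h)\le\frac1h\iint_{|x-y|<h}\big(\sqrt{g(x)}-\sqrt{g(y)}\big)^2dx\,dy\le2A\Omega(h). \tag{7}$$

Using $(\sqrt x-\sqrt y)^2\ge(x-y)^2/(2x+2y)$, we obtain for every origin

$$E_h\le6mH^2(g_h,g_{h/2})\le CN(h). \tag{8}$$

For the converse, fix an integer $K$ with $K^\varepsilon\ge36A^2$. Let $h\in\mathcal H\cap[2\delta,1/K]$ and $y=h/2$, and take $g_y$ on the grid $y\mathbb Z$. Then

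$$H(f(\cdot-\theta_0),g_y)\le\tfrac52\sqrt{A\Omega(y)},\qquad H_f(Ky)\ge6\sqrt{A\Omega(y)}.$$

The triangle inequality yields $KH_{g_y}(y)\ge H_{g_y}(Ky)\ge\sqrt{\Omega(y)}$.

Now $mH_{g_y}^2(y)$ is the sum of $(\sqrt{\nu_{I^-}}-\sqrt{\nu_{I^+}})^2\le d_I^2/\nu_I$ over the cells of length $h$ with origin $0$ or $h/2$. Hence

$$N(h)\le C\max_zE_h,\qquad h\in\mathcal H\cap[2\delta,1/K]. \tag{9}$$

**Step 2: what one equation detects.** By Bernstein's inequality, it is likely that all cells and half cells satisfy

$$|\hat\nu^{(j)}_I-\nu_I|\le\tfrac14\sqrt{L\max(\nu_I,L)},\qquad j=1,2. \tag{10}$$

On this event, light cells have $\nu_I\le2L$, and heavy cells have $\nu_I\ge L/2$ and $\omega_I\nu_I\ge1/2$. All cells have $\omega_I\nu_I\le2$ and $|c_I|\le2$.

Take a group $\mathcal G$ of cells of length $h\ge2\delta$, with its function $\psi$. With sums over $\mathcal G$, put

$$S=\sum\omega_Id_I^2,\qquad W=\sum c_I^2\nu_I,\qquad Q=\sum\nu_I^2 .$$

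Condition on the first block. Since $\sum_I\kappa_I\le1$, the quantity $\sum c_Id_I$ is a sum of $m$ independent terms bounded by $2$. Its mean is $S$ and its variance is at most $\sum\omega_I^2d_I^2\nu_I\le2S$. So $\sum c_Id_I\ge S/2-L$ is likely.

For a heavy group, (10) gives $W\le C(S+L/h)$. For a light group, $W\le(2/L)\sum\hat\nu_I^{(2)}\nu_I$. The right side is a sum of independent terms in $[0,4]$, with mean $2Q/L$. So $W\le4Q/L+L$ is likely.

Now condition on the first two blocks. By symmetry, $2t-X_i$ has the law of $X_i+v$. Since $\chi_I'=(2/h)(\mathbf 1_{I^-}-\mathbf 1_{I^+})$ almost everywhere,

$$mE\psi(X_i,t)=\frac{2v}h\sum c_Id_I .$$

As $\delta\le h/2$, both $\chi_I(x)$ and $\chi_I(x+v)$ are at most $\kappa_I(x)$. Hence $mE\psi(X_i,t)^2\le4W$, while $|\psi(X_i,t)|\le4$. Applying Bernstein's inequality to the two sums in $R_\psi$, we see that it is likely that

$$R_\psi(t)\ge\frac\delta hS-C\big(\sqrt{LW}+L\big).$$

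From now on assume all these events, for all origins and groups, together with the left side of (6). Solving for $S$, we find for every $h\in\mathcal H$ with $h\ge2\delta$:

$$\sum_{\mathcal G}\frac{d_I^2}{\nu_I}\lesssim\frac{h^2}{\delta^2}+\frac{\sqrt h}\delta\quad\text{for a heavy group}, \tag{11}$$

$$\sum_{\mathcal G}d_I^2\lesssim\frac h\delta\sqrt{Q+1}\quad\text{for a light group}. \tag{12}$$

The rest of the proof of (6) is deterministic.

**Step 3: a first bound.** Light cells contribute at most $10L/h$ to $E_h$. Apply (9) and (11) with $h$ within a factor $2$ of $h_*$, which is possible if $\delta_0$ is small. We get $N(h_*)\lesssim1/h_*$. It follows that

$$\min\{N(u),1/u\}\lesssim\sqrt\mu,\qquad0<u\le1. \tag{13}$$

Indeed, for $u\ge h_*$ the square of the left side is at most $\min\{N(u)/u,u^{-2}\}\le\mu$. For $u<h_*$, use $N(u)\le N(h_*)\lesssim\min\{N(h_*),1/h_*\}$.

**Step 4: the noise in a light group.** Fix an origin, a type $u$ and a length $h\in\mathcal H$ with $2\delta\le h\le u$. For dyadic $y\in[h,u]$, put

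$$D_y=\sum d_I^2,\qquad q_y=\frac1y\sum\nu_I^2,$$

with sums over the light cells of length $y$ and type $u$. We have $q_u\lesssim u^{-2}$. The identity $\nu_{I^-}^2+\nu_{I^+}^2=(\nu_I^2+d_I^2)/2$ gives

$$q_h=q_u+\sum_{h<y\le u}\frac{D_y}y, \tag{14}$$

and also shows that $q_y\le q_h$.

We have three bounds on each term. They come from (8), from the number of cells, and from (12) together with $1/y\le\mu$:

$$\frac{D_y}y\lesssim\min\Big\{\frac{N(y)}y,\ \frac1{y^2},\ \sqrt{\frac y{\delta^2}}\sqrt{q_h+\mu}\Big\}.$$

By the definition of $\mu$, one of $N(y)/y$, $y^{-2}$ and $y/\delta^2$ is at most $\mu$. In every case, therefore, $D_y/y\lesssim\sqrt{\mu(q_h+\mu)}$.

The sum (14) has $O(\log n)$ terms, so $q_h\lesssim u^{-2}+\sqrt{\mu(q_h+\mu)}$. This gives $q_h\lesssim u^{-2}+\mu$, and then (12) yields

$$D_h\lesssim\frac{h^{3/2}}\delta\Big(\frac1u+\sqrt\mu\Big). \tag{15}$$

**Step 5: the contribution of this group to $E_h$.** We use $d_I^2/\nu_I\le|d_I|$. If $u^{-2}\le\mu$, the Cauchy–Schwarz inequality bounds the contribution by

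$$\sqrt{5D_h/h}\lesssim(h\mu/\delta^2)^{1/4}.$$

Suppose instead that $u^{-2}>\mu$. Then $u\le1/2$ and $D_h\lesssim h^{3/2}/(u\delta)$. The cells with $\nu_I\ge h/u$ contribute at most $uD_h/h\lesssim\sqrt h/\delta$.

Let $k$ be the number of the other cells. Each lies in a heavy cell of length $2u$, whose mass is at least $L/2\ge8$. On each of them, therefore, $mg_{2u}\ge4/u$ and $mg_h<1/u$. By (7),

$$kh/u\le mH^2(g_{2u},g_h)\le CN(u).$$

Also $kh/u\le5/u$, so (13) gives $k\lesssim u\sqrt\mu/h$. These cells thus contribute at most $\sqrt{kD_h}\lesssim(h\mu/\delta^2)^{1/4}$.

**Step 6: conclusion.** Sum over the $O(\log n)$ types, add (11), and use (9). We obtain

$$N(h)\lesssim\frac{h^2}{\delta^2}+\frac{\sqrt h}\delta+\Big(\frac{h\mu}{\delta^2}\Big)^{1/4} \tag{16}$$

for $h\in\mathcal H\cap[2\delta,1/K]$. Every $h\in[\delta,1]$ is within a constant factor of such a length, so by (A2) the bound holds on $[\delta,1]$. There are three cases.

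- If $N(h)\le h^2/\delta^2$, the term of $\Gamma(\delta)$ indexed by $h$ is at most $1$.
- If $h\ge h_*$, the first term of (16) is the largest, by (5). Hence $(\delta/h)^2N(h)\lesssim1$.
- Otherwise (5) gives $\mu\ge h/\delta^2$, and the third term is the largest. Hence $\delta^2N(h)^4/(h\mu)\lesssim1$.

This proves (6), and it is likely that (6) holds for all admissible $v$ at once.

Finally, let $t$ be any point of $\mathcal C_n$, and let $\bar X$ be the mean of the third block. The identity criterion gives $|t-\bar X|\le\sqrt{L/m}\,(|t-\theta_0|+1)$. Since $|\bar X-\theta_0|\le\sqrt{L/m}$ is likely, we get $|t-\theta_0|\le\delta_0/4$ for large $n$.

Let $v$ be a point of $n^{-6}\mathbb Z$ nearest to $2(t-\theta_0)$. Each $\psi\in\mathcal F_n$ is $2n^3$-Lipschitz, so each $R_\psi$ is $4n^4$-Lipschitz. Thus $R_\psi(\theta_0+v/2)\le1$ for all $\psi$. By (6), either $|v|<n^{-2}$ or $\Gamma(|v|)\lesssim1$. In both cases Lemma 2.1 gives $|v|\lesssim r_n$, and hence $|t-\theta_0|\lesssim r_n$. Together with (i), this proves (ii). ∎

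### 3.3. Proof of Theorem 2.3

Constants now depend only on $\varepsilon$. Let $B$ be the probability density on $[0,1]$ proportional to $\min(x,\frac13,1-x)^2$. Let $B_I$ be its affine image on an interval $I$, again a probability density.

We first describe a random intensity, which we call a *slot*. Let $|I|=b$, $0<h\le b/6$ and $0\le\lambda\le p\le1$, with $p>0$. In the middle third of $I$, place $\lfloor b/(3h)\rfloor$ consecutive intervals $[x_j,x_j+h]$. Put

$$\gamma(x)=\tfrac12\eta_j\sin\big(2\pi(x-x_j)/h\big)$$

on the $j$-th interval and $\gamma=0$ elsewhere, where the $\eta_j$ are independent symmetric signs. With an independent Bernoulli$(p)$ variable $\xi$, the slot is

$$\Lambda=(\xi+\lambda+\lambda\gamma)B_I .$$

Its total mass is $\xi+\lambda$.

**Lemma 3.1.** *Given $\Lambda$, draw two independent Poisson processes with intensities $\Lambda(\cdot-t)$ and $\Lambda(\cdot+t)$. Let $\mathbf Q_t$ be the unconditional law of the pair. For $t>0$ and a numerical constant $C$,*

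$$H^2(\mathbf Q_t,\mathbf Q_0)\le C\Big(\frac{pt^2}{b^2}+\frac{\lambda^4h}{pb}\min\Big\{1,\frac{t^2}{h^2}\Big\}\Big).$$

*Proof.* A configuration consists of points $x_1,\dots,x_\ell$ with labels $\sigma_i=\pm1$. Put $y_i=x_i-\sigma_it$. With respect to $\sum_\ell\frac1{\ell!}\sum_\sigma dx$, the density of $\mathbf Q_t$ is $G_\ell(y)\prod_iB_I(y_i)$, where

$$G_\ell(y)=E\Big[e^{-2(\xi+\lambda)}\prod_{i\le\ell}\big(\xi+\lambda+\lambda\gamma(y_i)\big)\Big].$$

The term $\ell=0$ does not depend on $t$. For $\ell\ge1$ we have $e^{-4}p\le G_\ell\le5^\ell p$. The lower bound comes from the event $\xi=1$, and the upper bound uses $\lambda\le p$.

Expand the product in the terms $\lambda\gamma(y_i)$. The term of degree $0$ is constant, and those of degree $1$ have mean zero. The others carry a factor $\lambda^2$. They have mean zero unless $y$ belongs to the set $\Delta$ where two coordinates are within $h$ of each other. Since $|\gamma|\le1/2$ and $\gamma$ is $(\pi/h)$-Lipschitz,

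$$|G_\ell(y)-G_\ell(x)|\le C^\ell\lambda^2\min(1,t/h)\,\mathbf 1\{x\in\Delta\text{ or }y\in\Delta\}.$$

Under the density $\prod_iB_I(x_i)$, the last event has probability at most $C\ell^2h/b$.

The difference of the square roots of the two densities equals

$$\sqrt{G_\ell(y)}\Big(\prod_i\sqrt{B_I(y_i)}-\prod_i\sqrt{B_I(x_i)}\Big)+\Big(\sqrt{G_\ell(y)}-\sqrt{G_\ell(x)}\Big)\prod_i\sqrt{B_I(x_i)} .$$

The squared $L^2$ norm of the first term is at most $C5^\ell p\,\ell^2t^2/b^2$. By the lower bound on $G_\ell$, that of the second is at most $C^\ell(\lambda^4/p)(h/b)\min(1,t^2/h^2)$. Multiply by $2^\ell/\ell!$ and sum over $\ell$. ∎

**Step 1: the scales.** Let $\delta=r_n$ and $\mu=\mu(\delta)$, and let $u$ attain the maximum defining $\mu$. We have $N(\delta)\ge\Gamma(\delta)=1$.

If $h\in[\delta,1]$ and $N(h)>h^2/\delta^2$, then $\Gamma(\delta)=1$ forces $N(h)^4\le h\mu/\delta^2$. With $\mu\le h_*^{-2}$, this implies $h<h_*$. So the smallest $w\ge\delta$ with $N(w)\le w^2/\delta^2$ satisfies $w\le h_*$ and $N(w)=w^2/\delta^2$. By (5), $w/\delta^2\le\mu\le u/\delta^2$. Consequently

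$$w\le u,\qquad N(w)\le\mu u,\qquad\frac{hN(h)^4}\mu\le\max\Big\{\frac{h^2}{\delta^2},\frac h\delta\Big\}\quad(0<h<w). \tag{17}$$

For $h<\delta$, the last inequality follows from $\delta N(\delta)^4\le\mu$. This was just shown if $w>\delta$. If $w=\delta$, it follows from $N(\delta)=1$ and $\mu\ge1/\delta$.

For the dyadic lengths $h=1,\frac12,\frac14,\dots$, define masses $a_1=n$ and $a_h=N(h)-N(2h)/4$ for $h<1$. By (A2), $0\le a_h\le N(h)$, and for dyadic $y\le1$,

$$\sum_{h\ge y}\frac{a_h}{h^2}=\frac{N(y)}{y^2},\qquad\sum_{h\le y}a_h\le CN(y). \tag{18}$$

Put $J=\lceil(2/\varepsilon)\log_2n\rceil+1$. Call $h$ *hidden* if $n^{-2/\varepsilon}\le h\le wJ^{-3/\varepsilon}$, and *visible* otherwise. At most $J$ lengths are hidden. Set

$$b=\frac u{4J},\qquad k=\lceil1/u\rceil,\qquad p=\frac{\mu u^2}{J^3}\le J^{-3},\qquad\lambda_h=\frac{a_h}k .$$

For hidden $h$ and large $n$ we have $h\le b/6$. By (A2) and (17), we also have $\lambda_h\le uN(h)\le uN(w)J^{-3}\le p$.

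**Step 2: the prior.** For each visible $h$, take the deterministic piece $a_hB_{[h/8,h/4]}$. For each hidden $h$, take $k$ slots with parameters $(b,h,\lambda_h,p)$. All slots are independent and are placed on disjoint subintervals of $[\frac12,1]$, which is possible because $Jkb\le\frac12$.

Let $F$ be the sum of all these pieces and their mirror images, and let $f=F/\int F$. This density satisfies (A1).

Let $\Xi$ be the number of slots with $\xi=1$. Then

$$E\,\Xi\le Jkp\le2N(u)/J^2\le32N(b).$$

By Markov's inequality, the following event $\mathcal E$ has probability at least $0.99-2Jp$: we have $\Xi\le3200N(b)$, and for each hidden $h$ at least half of its slots have $\xi=0$. Always $\int F\ge2n$, and on $\mathcal E$ we have $\int F\le Cn$.

**Step 3: verification of (A3) on $\mathcal E$.** Let $0<s\le1$. A visible piece has squared Hellinger distance at most $Ca_h\min(1,s^2/h^2)$ from its shift by $s$. For a slot, the bound is $C\xi\min(1,s^2/b^2)+C\lambda_h\min(1,s^2/h^2)$.

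For any $x$, at most two pieces are nonzero at $x$ or at $x-s$. So (18) and (A2) give

$$H_F^2(s)\le C\sum_ha_h\min(1,s^2/h^2)+C\,\Xi\min(1,s^2/b^2)\le CN(s).$$

For the lower bound, first let $s\le1/48$ and $h\ge48s$.

- If $h$ is visible, the square root of its piece is linear on an interval of length $h/24$, with slope of order $a_h^{1/2}h^{-3/2}$.
- If $h$ is hidden and $\xi=0$, the square root of the slot is monotone on the first eighth of each period, with slope at least $c(\lambda_h/b)^{1/2}/h$ in modulus.

In both cases these intervals contribute at least $ca_hs^2/h^2$ to $H_F^2(s)$. They are disjoint for different $h$, so (18) gives $H_F^2(s)\ge cN(s)$. For $s>1/48$, use $\sqrt2=H_f(96s)\le96H_f(s)$.

Since $H_f^2=H_F^2/\int F$, we conclude that $f\in\mathcal P(\Omega,A_0)$ on $\mathcal E$, for a constant $A_0=A_0(\varepsilon)$.

**Step 4: two indistinguishable centres.** Draw $F$ from the prior, and observe a Poisson process with intensity $F(\cdot-\theta)$. Call its unconditional law $\mathbf P_\theta$, and let $t=\delta J^{-6/\varepsilon}$.

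Revealing the piece and the side from which each point comes can only increase $H(\mathbf P_0,\mathbf P_t)$. The labelled experiment is a product over pairs of mirror pieces, and $H^2$ is subadditive on products.

The Hellinger distance between two Poisson laws is at most that between their intensities. By (18) and $\Omega(h)\le h^\varepsilon$, the visible pieces contribute at most

$$C\Big(\frac{t^2N(w)}{w^2J^{-6/\varepsilon}}+\frac1n\Big)=C\Big(J^{6/\varepsilon}\frac{t^2}{\delta^2}+\frac1n\Big).$$

After reflection of the left side, a slot and its mirror image have the law described in Lemma 3.1. By that lemma, $\mu\le u/\delta^2$ and (17), the $k$ slots of a hidden length $h$ contribute at most

$$C\Big(\frac{\mu t^2}{Ju}+J^4\,\frac{hN(h)^4}\mu\min\Big\{1,\frac{t^2}{h^2}\Big\}\Big)\le CJ^4\frac t\delta .$$

Summing over the hidden lengths, we obtain

$$H^2(\mathbf P_0,\mathbf P_t)\le C\big(J^{-6/\varepsilon}+J^{5-6/\varepsilon}+1/n\big).$$

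This tends to $0$ uniformly in $\Omega$, and so does the total variation distance.

Since $\int F\ge2n$, the process has at least $n$ points with probability $1-o(1)$. Given $F$ and this event, $n$ of its points chosen at random without replacement form a sample from $f(\cdot-\theta)$. Apply $T_n$ to them, and set $T_n=0$ if there are fewer than $n$ points. Then

$$\mathbf P_0(|T_n|\ge t/2)+\mathbf P_t(|T_n-t|\ge t/2)\ge1-o(1).$$

The complement of $\mathcal E$ has probability at most $0.01+o(1)$. Hence, for some $\theta_0\in\{0,t\}$ and some $f\in\mathcal P(\Omega,A_0)$, the error of $T_n$ is at least $t/2$ with probability at least $0.49-o(1)$. As $t/2\ge r_n(\log n)^{-C}$ for large $n$, the theorem follows. ∎
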